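# Bounded revision strategies for learning r.e. languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotonic learner is constrained only on the strings of the target language, and a dual-monotonic learner only on the other strings. The present paper asks how often such a learner must change its opinion about a string on the unconstrained side.

Let $\mathbf{REV}(a,b)$ consist of the collections of r.e. languages identifiable from positive data with at most $a$ revisions on each member of the target and at most $b$ on each nonmember. The strong-monotonic and monotonic strategies, with their duals and combinations, are special cases. If hypotheses are uniformly decidable, then a bound $a$ on one side yields the bound $a+1$ on the other at no cost. For r.e. hypotheses this is shown to fail completely: apart from a collapse when one bound is $0$, every additional revision on either side adds power. The separations hold even against behaviorally correct learners.

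All inclusions between intersections of these classes are determined, and they obey a parity law. For finite $a,b\ge 1$, a learner meeting the first bound and a learner meeting the second can always be merged just in case $a+b$ is odd. The same condition decides whether a learner can do without postponing its first conjecture, which answers a question of Jain and Sharma. Two exact oracle thresholds are also obtained.

## 1 Introduction

In Gold's model [Gol67], a machine reads a listing of a language $L$ and conjectures grammars along the way. It succeeds if its conjectures settle on a grammar for $L$. Nothing is demanded of the earlier conjectures, so a given string may be admitted and expelled many times before the end.

Monotonicity requirements limit this behavior. They come in two kinds.

**Generalization.** A *strong-monotonic* learner [Jan91] never expels a string. A *monotonic* learner [Wie90] never expels a string of $L$.

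**Specialization.** A *dual-strong-monotonic* learner never admits a string that it previously excluded. A *dual-monotonic* learner obeys this rule for strings outside $L$ [Kap92].

These strategies were compared for indexed families of recursive languages by Lange, Zeugmann and Kapur [LZ93, LZK96]. They were compared for r.e. languages by Jain and Sharma [JS98] and by Kinber and Stephan [KS95]. Later work relates monotonicity to other update constraints [KP16], to memory limitations [DK21], and to behaviorally correct learning from informants [Moh22].

The definition of a monotonic learner says nothing about strings outside $L$. How much of this freedom does the learner need? There is a good reason to expect that it needs very little. Once a monotonic learner has expelled a string, that string cannot belong to $L$, so there seems to be no point in ever admitting it again. Two revisions per nonmember should then be enough.

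This argument is sound for uniformly decidable hypotheses. We show that for r.e. hypotheses no finite number of revisions is enough. Write $\mathbf{REV}(a,b)$ for identification with at most $a$ revisions on each member of the target and at most $b$ on each nonmember. Monotonic identification is $\mathbf{REV}(1,\infty)$, and we obtain

$$\mathbf{REV}(1,0)\subset\mathbf{REV}(1,1)\subset\mathbf{REV}(1,2)\subset\mathbf{REV}(1,3)\subset\cdots\subset\mathbf{REV}(1,\infty).$$

More strongly, some collection in $\mathbf{REV}(1,n)$ forces $n$ revisions on a nonmember upon every learner, monotonic or not. The dual statement holds too (Theorem 5). This determines all inclusions among the classes $\mathbf{REV}(a,b)$.

A second question arises from [JS98, Theorem 11]. There, a collection is identifiable by a strong-monotonic learner and by a dual-strong-monotonic learner, but by no learner with both properties. We show that this is the first instance of a parity law (Theorem 9): finite bounds $a,b\ge1$ that can be met separately can always be met together just in case $a+b$ is odd. Parity also decides whether a learner gains by withholding its first conjecture. The case $a=b=1$ of this last problem was left open in [JS98, Section 3.3].

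Finally, we measure how far these phenomena are due to computability. The oracles that allow all bounds to be merged and transferred between the two sides are exactly those computing $\emptyset''$ (Theorem 13). The oracles $X$ that transfer a bound from nonmembers to members are exactly those with $\emptyset''\le_T X\oplus K$ (Theorem 14).

Counting changes separately at each argument goes back to Putnam [Put65] and Ershov [Ers68]. Carlucci, Case and Jain [CCJ09] use such counts inside a single hypothesis, whereas here the count runs across successive ordinary grammars. Bounds on mind changes [CS83], studied together with monotonicity in [LZ95], count changes of the whole hypothesis. They measure something different: the finite languages need unboundedly many mind changes but only one revision per string. We know of no earlier study of $\mathbf{REV}(a,b)$ with finite bounds above $1$.

Section 2 fixes notation and recalls the known strategies. Section 3 defines bounded revision. Section 4 contains the results, beginning with a summary in Figure 1.

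## 2 Preliminaries

### 2.1 Notation

For recursion theory we follow [Rog67]. The natural numbers are denoted by $N$, and $\langle\cdot,\cdot\rangle$ is a pairing function. We fix an acceptable programming system $\varphi$ and let $W_i$ be the domain of $\varphi_i$; then $i$ is a *grammar* for $W_i$. Sets are identified with their characteristic functions, and $\subset$ is proper inclusion. Bounds $a,b,c,d$ range over $N\cup\{\infty\}$, with $\infty+1=\infty$.

$K$ is the halting set, and $K_s$ is its part enumerated in $s$ steps. The set $\mathrm{INF}=\{e\mid W_e\text{ is infinite}\}$ is $\Pi_2$-complete. We use the following consequence.

$$\text{If INF is r.e. in } Y, \text{ then } \emptyset''\le_T Y. \tag{1}$$

Indeed, $\overline K$ is then r.e. in $Y$. So $K\le_T Y$, and the complement of INF is r.e. in $Y$ as well.

A *word* is a finite binary string. Let $\mathrm{ch}(w)$ be the number of places where adjacent letters of $w$ differ. We write $u\preceq w$ if $u$ results from $w$ by deleting and repeating letters. This implies $\mathrm{ch}(u)\le\mathrm{ch}(w)$, and the converse holds for words with the same last letter.

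### 2.2 Language Learning

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose numerical entries form the set $L$. The letters $\sigma,\tau,\rho$ denote finite sequences over $N\cup\{\#\}$, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. The set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$. We say that $\sigma$ is *from* $L$ if $\mathrm{content}(\sigma)\subseteq L$.

**Definition 1** A *machine* $\mathbf M$ is a total computable map from finite sequences to $N\cup\{\bot\}$ such that $\mathbf M(\sigma)\neq\bot$ and $\sigma\subseteq\tau$ imply $\mathbf M(\tau)\ne\bot$. An *$X$-machine* is such a map computable in $X$. If $\mathbf M(\sigma)\ne\bot$, we write $\mathbf M[\sigma]$ for the conjectured language $W_{\mathbf M(\sigma)}$.

**Definition 2**

(a) [Gol67] $\mathbf M$ *identifies* $L$ if, on each text for $L$, its outputs converge to a grammar for $L$. $\mathbf{TxtEx}$ consists of the collections all of whose members are identified by one machine. $\mathbf{TxtFin}$ requires in addition that the first grammar output is never changed.

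(b) $\mathbf M$ *reaches* $L$ if every $\sigma$ from $L$ has an extension $\tau$ from $L$ with $\mathbf M[\tau]=L$.

Identification implies reaching. So does behaviorally correct identification, which only asks that almost all conjectures on each text be correct.

**Definition 3** [Jan91, Wie90, Kap92, Ang80, LZK96] A collection $\mathcal L$ belongs to one of the classes below if it is identified by a machine $\mathbf M$ satisfying the stated condition whenever $L\in\mathcal L$, $\sigma\subseteq\tau$ are from $L$, and $\mathbf M(\sigma)\neq\bot$.

- $\mathbf{SMON}$: $\mathbf M[\sigma]\subseteq\mathbf M[\tau]$.
- $\mathbf{DSMON}$: $\mathbf M[\sigma]\supseteq\mathbf M[\tau]$.
- $\mathbf{MON}$: $\mathbf M[\sigma]\cap L\subseteq\mathbf M[\tau]\cap L$.
- $\mathbf{DMON}$: $\mathbf M[\sigma]-L\supseteq\mathbf M[\tau]-L$.
- $\mathbf{BMON}$: the conditions for both $\mathbf{MON}$ and $\mathbf{DMON}$.
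- $\mathbf{CONSV}$: if $\tau$ is from $\mathbf M[\sigma]$, then $\mathbf M(\tau)=\mathbf M(\sigma)$.

These are the class versions in the terminology of [JS98]. We quote the following facts, which are needed only for boundary cases and for the comparison with $\mathbf{CONSV}$.

**Proposition 1** [JS98, Theorems 6, 8, 9, 11 and Corollary 22]

(a) $\mathbf{SMON}$ *and* $\mathbf{DSMON}$ *are incomparable.*

(b) $\mathbf{TxtFin}\subset\mathbf{SMON}\cap\mathbf{DSMON}$.

(c) $\mathbf{SMON}\subseteq\mathbf{CONSV}$ *and* $\mathbf{DSMON}\not\subseteq\mathbf{CONSV}$.

## 3 Bounded Revision Strategies

We first record what a machine has said about a single number.

**Definition 4**

(a) The *trace* $\mathrm{tr}_{\mathbf M}(\sigma,x)$ is the word listing the bits $\mathbf M[\rho](x)$, in order, for all $\rho\subseteq\sigma$ with $\mathbf M(\rho)\neq\bot$.

(b) A nonempty word $w$ is *$(a,b)$-admissible* if it ends in $1$ and $\mathrm{ch}(w)\le a$, or it ends in $0$ and $\mathrm{ch}(w)\le b$.

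**Definition 5**

(a) $\mathbf M$ is *$(a,b)$-bounded* on $L$ if the concatenation $\mathrm{tr}_{\mathbf M}(\sigma,x)\,L(x)$ is $(a,b)$-admissible for all $x$ and all $\sigma$ from $L$.

(b) $\mathcal L\in\mathbf{REV}(a,b)$ if some machine identifies, and is $(a,b)$-bounded on, each $L\in\mathcal L$. Such a machine is a *witness*.

(c) $\mathbf{REV}^X(a,b)$ is defined likewise with $X$-machines. Conjectures remain ordinary grammars.

*Remark:* This covers every requirement that treats each number separately and alike, and that survives skipping or repeating conjectures. Such a requirement is given by a set of permitted words. The set contains $0$ and $1$, and with $w$ it contains each $u\preceq w$ with the same last letter. Hence it is the set of $(a,b)$-admissible words for some $a,b$.

**Proposition 2**

(a) $\mathbf{REV}(0,0)=\mathbf{TxtFin}$ *and* $\mathbf{REV}(\infty,\infty)=\mathbf{TxtEx}$.

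(b) $\mathbf{REV}(1,\infty)=\mathbf{MON}$, $\mathbf{REV}(\infty,1)=\mathbf{DMON}$, *and* $\mathbf{REV}(1,1)=\mathbf{BMON}$.

(c) *For* $a\ge1$, $\mathbf{REV}(a,0)=\mathbf{SMON}$ *and* $\mathbf{REV}(0,a)=\mathbf{DSMON}$.

PROOF. Every conjecture of a $(0,0)$-bounded machine is correct, which gives (a). For (b), note that $\mathrm{ch}(u1)\le1$ just in case $u\in0^*1^*$, and dually.

For (c), a strong-monotonic machine identifying $L$ conjectures an increasing chain of subsets of $L$, so it is $(1,0)$-bounded. Conversely, an $(a,0)$-bounded machine conjectures only subsets of $L$. Conjecturing the union of its conjectures so far, with a grammar computed from the finite set of its grammars so far, is a strong-monotonic strategy that identifies $L$. The dual uses intersections. (These are the constructions of [JS98, Propositions 3 and 4].) ∎

**Definition 6** The pair $(a,b)$ is *reduced* if $a,b\ge1$ or it is one of $(0,0),(1,0),(0,1)$. It is *even* if $a,b$ are finite and $a+b$ is even.

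By Proposition 2(c), only reduced pairs need be considered. For finite $c$ and a bit $\varepsilon$, put $\beta(c,\varepsilon)=(c+\varepsilon)\bmod 2$.

**Lemma 3** *Let $c$ be finite, let $w$ end in $\varepsilon$, and let $\mathrm{ch}(w)\le c$.*

(a) $\mathrm{ch}(\beta(c,\varepsilon)\,w)\le c$.

(b) *If $w$ does not begin with $\beta(c,\varepsilon)$, then $\mathrm{ch}(w)\le c-1$.*

*Moreover, for finite $a,b$, we have $\beta(a,1)=\beta(b,0)$ just in case $a+b$ is odd.*

PROOF. The number of changes in a word is congruent modulo $2$ to the sum of its first and last letters. This rules out the value $c+1$ in (a) and the value $c$ in (b). The last assertion is immediate. ∎

## 4 Results

Figure 1 shows the picture that will be established.

| | $b=0$ | $b=1$ | $b=2$ | $b=3$ | $\cdots$ | $b=\infty$ |
|---|---|---|---|---|---|---|
| $a=0$ | **TxtFin** • | **DSMON** | **DSMON** | **DSMON** | $\cdots$ | **DSMON** |
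| $a=1$ | **SMON** | **BMON** • | $(1,2)$ | $(1,3)$ • | $\cdots$ | **MON** |
| $a=2$ | **SMON** | $(2,1)$ | $(2,2)$ • | $(2,3)$ | $\cdots$ | $(2,\infty)$ |
| $a=3$ | **SMON** | $(3,1)$ • | $(3,2)$ | $(3,3)$ • | $\cdots$ | $(3,\infty)$ |
| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ | | $\vdots$ |
| $a=\infty$ | **SMON** | **DMON** | $(\infty,2)$ | $(\infty,3)$ | $\cdots$ | **TxtEx** |

Fig. 1: The classes $\mathbf{REV}(a,b)$. Entries with different names are different, and reduced pairs are ordered coordinatewise. An entry equals the intersection of the last entries of its row and column unless it is marked •.

We begin with the construction behind the separations. Fix $n\ge1$ and an alternating word $w=w_0w_1\cdots w_n$. We wish to force the pattern $w$ into some trace of a given machine, while our own learner makes at most one revision on the other side.

The difficulty is that the machine need only be right about languages in the collection. We therefore try a separate number $x$ for each possible chain $\sigma_0\subseteq\cdots\subseteq\sigma_n$ of inputs, and enumerate $x$ into the corresponding languages from the last to the first. If the machine fails to follow at some level, the pattern of $x$ up to that level is left with at most one change. The language on which the machine erred can then stay in the collection.

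A *node of level $j$*, where $0\le j\le n$, is a tuple $(e,\sigma_0,\dots,\sigma_{j-1})$. A *trial* is a tuple $(e,\sigma_0,\dots,\sigma_n,s)$ with $s\in N$. In both, $e\in N$ and each sequence extends the preceding one. For a node or trial $y$, let $y|i$ be its initial part $(e,\sigma_0,\dots,\sigma_{i-1})$, a node of level $i$. Each trial $x$ also has a *flag* $\hat x$.

We code nodes, trials and flags effectively by distinct numbers, so that every trial is larger than all numbers in its sequences. Let $R_e$ be the set of trials with first component $e$.

Each trial $y$ runs a procedure, given below, that maintains a *state* in $\{0,1\}^{n+1}$. The state starts as $0^{n+1}$, and bits are only ever raised from $0$ to $1$. Let $q^s(y)$ be the state after $s$ steps, and $q(y)=q(y)_0\cdots q(y)_n$ the final state.

Let $\alpha$ be a node of level $j$ with first component $e$, and let $y\in R_e$. Let $h=h(y,\alpha)$ be the largest $i\le j$ with $y|i=\alpha|i$. Define

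$$u(y,\alpha)=q(y)_0\cdots q(y)_h\ \text{ followed by } j-h \text{ further copies of } q(y)_h,$$

$$A_\alpha=\{\alpha|0,\dots,\alpha|j\}\cup\{y\in R_e\mid u(y,\alpha)\text{ ends in }1\}.$$

Define $u^s(y,\alpha)$ likewise from $q^s(y)$. The sets $A_\alpha$ are uniformly r.e., and

$$u(y,\alpha)=A_{\alpha|0}(y)\cdots A_{\alpha|j}(y). \tag{2}$$

Let $\psi_e$ be the partial map from finite sequences to $N\cup\{\bot\}$ computed by program $e$.

> **Begin** {trial $x=(e,\sigma_0,\dots,\sigma_n,s)$}
>
> 1. Check that each member of $\mathrm{content}(\sigma_n)$ is one of $x|0,\dots,x|n$, or is a trial $y\in R_e$ with $u^s(y,x|n)\in0^*1^*$. If not, halt. Wait until all $\psi_e(\sigma_i)$ converge to numbers, and let $H_i=W_{\psi_e(\sigma_i)}$.
> 2. For each $j$ with $w_j=1$, in decreasing order: raise bit $j$, and wait until $x$ appears in $H_j$.
> 3. Wait until $x$ appears in some $H_j$ with $w_j=0$. Then raise all bits $i<j$ and halt.
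>
> Alongside steps 2 and 3, simulate the trials in $\mathrm{content}(\sigma_n)$. If one of them is seen to change its state after its first $s$ steps, then *cancel*: raise all bits and halt.
>
> **End**

A trial refers only to smaller trials, so this is a legitimate effective recursion. We say that $x$ is *void* if it never gets past step 1 or it cancels. It *succeeds* if it waits forever in step 3. It *refutes level $k$* if $q(x)$ begins with $0^k1$ or $1^k0$, and $H_k(x)\ne q(x)_k$.

**Lemma 4** *Let $x=(e,\sigma_0,\dots,\sigma_n,s)$ be a trial.*

(a) *If $x$ is void, then $q(x)$ is constant.*

(b) *If $x$ succeeds, then $H_i(x)=w_i$ for all $i$. Moreover, $u(y,x|n)\in0^*1^*$ for each trial $y\in\mathrm{content}(\sigma_n)$.*

(c) *If $x$ is not void and does not succeed, then it refutes some level.*

(d) *For each node $\alpha$ of level $n$ with first component $e$, we have $\mathrm{ch}(u(x,\alpha)\,w_n)\le n$.*

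PROOF. Part (a) is clear. In (b), the first assertion holds because step 2 ends and step 3 does not. The second follows from the check in step 1, since $x$ never cancels and so $q(y)=q^s(y)$.

For (c), suppose first that $x$ waits forever at $j$ in step 2. Then $q(x)$ begins with $0^j1$ and $x\notin H_j$. Otherwise $x$ completes step 3 with some $j$. Then $q(x)$ begins with $1^j0$ and $x\in H_j$.

If (d) fails, then $u(x,\alpha)$ is alternating and ends in $1-w_n$. An alternating word has no repeated last letter, so $u(x,\alpha)=q(x)$. But $q(x)_n\ne w_n$ happens only for void $x$. Then $q(x)$ is constant, and it cannot be alternating because $n\geq1$. ∎

**Theorem 5** *Let $n\ge1$ be finite.*

(a) *There is an $\mathcal L\in\mathbf{REV}(1,n)$ such that no machine reaching every member of $\mathcal L$ is $(\infty,n-1)$-bounded on every member of $\mathcal L$.*

(b) *There is an $\mathcal L\in\mathbf{REV}(n,1)$ such that no machine reaching every member of $\mathcal L$ is $(n-1,\infty)$-bounded on every member of $\mathcal L$.*

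*In both cases $\mathcal L\in\mathbf{CONSV}$.*

PROOF. Use the construction above, with $w_n=0$ for (a) and $w_n=1$ for (b). For a trial $x=(e,\sigma_0,\dots,\sigma_n,s)$ let

$$F_x=\{x|0,\dots,x|n,\hat x\}\cup\begin{cases}\mathrm{content}(\sigma_n),&\text{in case (a);}\\ R_e,&\text{in case (b).}\end{cases}$$

Then $F_x(x)=w_n$. If $x$ succeeds, then $\sigma_n$ is from $F_x$, and $F_x$ has no nodes or flags besides those displayed.

Call a node $\alpha$ with first component $e$ *regular* if $\mathrm{ch}(u(y,\alpha))\le1$ for all $y\in R_e$. Let

$$\mathcal L=\{A_\alpha\mid\alpha\text{ is regular}\}\cup\{F_x\mid x\text{ succeeds}\}.$$

We first give a witness $\mathbf G$. If the input contains a flag, $\mathbf G$ conjectures $F_x$ for the first such flag $\hat x$. Otherwise it conjectures $A_\alpha$ for the first node $\alpha$ of greatest level in the input. If there is no node, it outputs $\bot$. Clearly $\mathbf G$ identifies $\mathcal L$. It changes its grammar only on seeing a node or flag outside its current conjecture, so $\mathcal L\in\mathbf{CONSV}$.

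On a text for a member of $\mathcal L$, any node or flag that $\mathbf G$ admits belongs to the target and is never expelled. So only the trials $y\in R_e$ need attention. By (2), $\mathbf G$ is $(1,1)$-bounded on $A_\alpha$ for regular $\alpha$. If $x$ succeeds and $\sigma$ is from $F_x$, then (2) gives

$$\mathrm{tr}_{\mathbf G}(\sigma,y)\,F_x(y)\ \preceq\ u(y,x|n)\,F_x(y).$$

If $F_x(y)=w_n$, the right side has at most $n$ changes by Lemma 4(d). If $F_x(y)\neq w_n$, then we are in case (a) and $y\in\mathrm{content}(\sigma_n)$. The right side then has at most one change by Lemma 4(b). Thus $\mathbf G$ meets the required bounds.

Now suppose that a machine $\mathbf M=\psi_e$ reaches every member of $\mathcal L$ and meets the forbidden bound. Then no trial in $R_e$ succeeds. Indeed, a successful trial $x$ with last sequence $\sigma_n$ would give $w\preceq\mathrm{tr}_{\mathbf M}(\sigma_n,x)$, where $\sigma_n$ is from $F_x\in\mathcal L$ and $F_x(x)=w_n$.

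We choose $\sigma_0\subseteq\cdots\subseteq\sigma_n$ so that, with $\alpha_j=(e,\sigma_0,\dots,\sigma_{j-1})$,

$$\alpha_j\text{ is regular},\qquad \sigma_j\text{ is from }A_{\alpha_j},\qquad \mathbf M[\sigma_j]=A_{\alpha_j}. \tag{3}$$

Once (3) holds for an index $k$, we have:

$$\text{no trial beginning with }(e,\sigma_0,\dots,\sigma_k)\text{ refutes level }k. \tag{4}$$

This is because such a trial $y$ satisfies $q(y)_k=A_{\alpha_k}(y)=\mathbf M[\sigma_k](y)$.

Assume that (3) holds below $j$. To see that $\alpha_j$ is regular, let $y\in R_e$. If $y$ is void, then $u(y,\alpha_j)$ is constant. Otherwise $y$ refutes some level $k$, and (4) gives $h(y,\alpha_j)\le k$. So $u(y,\alpha_j)$ is a prefix of $0^k1$ or $1^k0$, followed by copies of its last letter. It has at most one change. Hence $\alpha_j$ is regular and $A_{\alpha_j}\in\mathcal L$.

Next, if $j>0$, then $\sigma_{j-1}$ is from $A_{\alpha_j}$. This is clear for the nodes in $\sigma_{j-1}$. A trial $y$ occurring in $\sigma_{j-1}$ cannot have $\sigma_{j-1}$ among its own sequences, by our coding. So $h(y,\alpha_j)<j$, and $A_{\alpha_j}(y)=A_{\alpha_{j-1}}(y)=1$.

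Since $\mathbf M$ reaches $A_{\alpha_j}$, we can now extend $\sigma_{j-1}$ (the empty sequence if $j=0$) to a $\sigma_j$ satisfying (3). This completes the induction.

Take $s$ so large that $q^s(y)=q(y)$ for all trials $y$ in $\sigma_n$, and let $x=(e,\sigma_0,\dots,\sigma_n,s)$. For each such $y$, the word $u(y,\alpha_n)$ ends in $1$ and has at most one change, by (3). So $x$ gets past step 1. It never cancels, by the choice of $s$, and it does not succeed. By Lemma 4(c) it refutes some level, contradicting (4). ∎

**Corollary 6**

(a) *For reduced pairs, $\mathbf{REV}(a,b)\subseteq\mathbf{REV}(c,d)$ just in case $a\le c$ and $b\le d$.*

(b) $\mathbf{MON}\not\subseteq\bigcup_{d\in N}\mathbf{REV}(\infty,d)$ *and* $\mathbf{DMON}\not\subseteq\bigcup_{c\in N}\mathbf{REV}(c,\infty)$.

(c) *$\mathbf{CONSV}\subseteq\mathbf{REV}(a,b)$ just in case $a=b=\infty$, and $\mathbf{REV}(a,b)\subseteq\mathbf{CONSV}$ just in case $b=0$.*

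PROOF. In (a), sufficiency is clear. Suppose $a>c$. If $b\ge1$, apply Theorem 5(b) with $n=c+1$. If $b=0$, then $a=1$ and $c=0$, and Propositions 1(a) and 2(c) apply. The case $b>d$ is symmetric.

For (b), copy the $n$-th collection of Theorem 5 onto $\{\langle n,x\rangle\mid x\in N\}$, and take the union over $n$. The witnesses are uniform in $n$, and the first number in a text reveals $n$.

Part (c) follows from Theorem 5 and Propositions 1(c) and 2(c). ∎

We turn to merging two learners. The positive half is a majority vote in which the previous conjecture breaks ties.

**Lemma 7** *Suppose that $(a,b)$ is not even and $\mathcal L\in\mathbf{REV}(a,\infty)\cap\mathbf{REV}(\infty,b)$. Then $\mathcal L\in\mathbf{REV}(a,b)$, with a witness that never outputs $\bot$.*

PROOF. Let $\mathbf M_1,\mathbf M_2$ be the two witnesses. By Lemma 3 there is a bit $\beta$ that equals $\beta(a,1)$ if $a$ is finite, and equals $\beta(b,0)$ if $b$ is finite.

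On the empty sequence, $\mathbf M$ conjectures $\emptyset$ if $\beta=0$ and $N$ if $\beta=1$. On a nonempty $\sigma$, it updates if $(\mathbf M_1(\sigma),\mathbf M_2(\sigma))$ is a pair of numbers other than the pair used at the last update, if any. An update replaces the current conjecture $C$ by

$$(\mathbf M_1[\sigma]\cap\mathbf M_2[\sigma])\ \cup\ \big(C\cap(\mathbf M_1[\sigma]\cup\mathbf M_2[\sigma])\big).$$

On a text for $L\in\mathcal L$ there are finitely many updates, and the last yields $L$.

A bit of $C$ changes only to a value on which both machines currently agree. Hence $\mathrm{tr}_{\mathbf M}(\sigma,x)\preceq\beta\,\mathrm{tr}_{\mathbf M_i}(\sigma,x)$ for $i=1,2$. Now apply Lemma 3(a) to each finite bound, using $i=1$ for $x\in L$ and $i=2$ for $x\notin L$. ∎

For an even pair, any first conjecture wastes one revision on one of the two sides. The next lemma turns this into a separation. From now on let $z_{e,m}=2\langle e,m\rangle$ and $Z_e=\{z_{e,m}\mid m\in N\}$. Odd numbers serve as tags.

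**Lemma 8** *Let $(a,b)$ be even with $a,b\ge1$, and let $X$ be an oracle. Suppose that $\mathcal L_1,\mathcal L_2\in\mathbf{REV}(a,b)$, while $\mathcal L_1\notin\mathbf{REV}^X(a-1,b)$ and $\mathcal L_2\notin\mathbf{REV}^X(a,b-1)$.*

(a) *There is a $\mathcal C\in\mathbf{REV}(a,b)$ such that every witness to $\mathcal C\in\mathbf{REV}^X(a,b)$ outputs $\bot$ on the empty sequence.*

(b) *If $\mathbf{REV}(a,\infty)\cap\mathbf{REV}(\infty,b)\subseteq\mathbf{REV}^X(a,b)$, then $\emptyset''\le_T X$.*

PROOF. Call a tag $t=(e,i,l,k)$ *proper* if $i\in\{1,2\}$, $\mathrm{card}(W_e)\le l$, and $\varphi_k$ is total and strictly increasing with $\varphi_k(0)\ge l$. Put

$$L^t=\{t\}\cup\{z_{e,m}\mid m<l\}\cup\{z_{e,\varphi_k(x)}\mid x\in L\},$$

$$\mathcal C=\{L^t\mid t=(e,i,l,k)\text{ is proper and }L\in\mathcal L_i\},\qquad \mathcal D=\mathcal C\cup\{Z_e\mid e\in\mathrm{INF}\}.$$

A witness $\mathbf G$ to $\mathcal C\in\mathbf{REV}(a,b)$ waits for the tag $t$ and decodes the input into a text for $L$. It runs the witness for $\mathcal L_i$ on this text and turns each conjecture $B$ into $B^t$. To remain total, on an input of length $s$ it uses the longest prefix that it can decode in $s$ steps. This only skips or repeats conjectures.

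We next show that $\mathcal D\in\mathbf{REV}(a,\infty)\cap\mathbf{REV}(\infty,b)$. Let

$$E_e^0=\{z_{e,m}\mid m<\mathrm{card}(W_e)\},\qquad E_e^1=Z_e.$$

These sets are uniformly r.e. For a bit $\beta$, let $\mathbf G^\beta$ follow $\mathbf G$, with one exception: while $\mathbf G$ outputs $\bot$ and some $z_{e,m}$ has appeared, it conjectures $E_e^\beta$ for the first such $e$.

If $e\in\mathrm{INF}$, then $E_e^\beta=Z_e$, so $\mathbf G^\beta$ identifies $Z_e$ without revisions. On a text for $L^t\in\mathcal C$, the extra conjecture at most prefixes copies of $\beta$ to the trace of each $z_{e,\varphi_k(x)}$. Every other number is revised at most once. By Lemma 3(a), $\mathbf G^{\beta(a,1)}$ is $(a,\infty)$-bounded and $\mathbf G^{\beta(b,0)}$ is $(\infty,b)$-bounded on $\mathcal D$.

*Claim.* If $\mathbf M$ witnesses $\mathcal C\in\mathbf{REV}^X(a,b)$, $W_e$ is finite, and $\sigma$ is from $Z_e$, then $\mathbf M(\sigma)=\bot$.

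Suppose otherwise. Choose $l\ge\mathrm{card}(W_e)$ with $\sigma$ from $\{z_{e,m}\mid m<l\}$. The r.e. set $\{m\mid z_{e,m}\in\mathbf M[\sigma]\}$ is finite or has an infinite recursive subset. In either case there are a bit $\beta$ and a total strictly increasing $\varphi_k$, with $\varphi_k(0)\ge l$, such that $\mathbf M[\sigma](z_{e,\varphi_k(x)})=\beta$ for all $x$.

For $i=1,2$ define an $X$-machine $\mathbf M_i$ as follows. Given $\rho$, form $\rho'$ by listing $\sigma$, the tag $(e,i,l,k)$, the numbers $z_{e,m}$ with $m<l$, and then $\rho$ with each number $x$ replaced by $z_{e,\varphi_k(x)}$. Conjecture $\{x\mid z_{e,\varphi_k(x)}\in\mathbf M[\rho']\}$, with a grammar computed from $\mathbf M(\rho')$.

Then $\mathbf M_i$ identifies $\mathcal L_i$. Also, $\beta\,\mathrm{tr}_{\mathbf M_i}(\rho,x)\,L(x)$ is $(a,b)$-admissible whenever $\rho$ is from $L\in\mathcal L_i$. As $(a,b)$ is even, $\beta$ differs from $\beta(a,1)$ or from $\beta(b,0)$. By Lemma 3(b), either $\mathbf M_1$ is $(a-1,b)$-bounded on $\mathcal L_1$ or $\mathbf M_2$ is $(a,b-1)$-bounded on $\mathcal L_2$. This contradiction proves the claim.

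Part (a) is the claim for the empty sequence. For (b), let $\mathbf M$ witness $\mathcal D\in\mathbf{REV}^X(a,b)$. Then $e\in\mathrm{INF}$ just in case $\mathbf M(\sigma)\ne\bot$ for some $\sigma$ from $Z_e$. Now apply (1). ∎

**Theorem 9** *For a reduced pair $(a,b)$, the following are equivalent.*

(a) *$(a,b)$ is not even.*

(b) $\mathbf{REV}(a,b)=\mathbf{REV}(a,\infty)\cap\mathbf{REV}(\infty,b)$.

(c) *Every collection in $\mathbf{REV}(a,b)$ has a witness that never outputs $\bot$.*

PROOF. By Lemma 7, (a) implies (b) and (c).

Let $(a,b)$ be even with $a,b\ge1$. Theorem 5(b) with $n=a$ and Theorem 5(a) with $n=b$ supply the collections required by Lemma 8 for $X=\emptyset$. So (b) and (c) fail.

For $(0,0)$, statement (b) fails by Propositions 1(b) and 2. Statement (c) fails because the conjecture on the empty sequence would have to equal every language in the collection. ∎

In particular, forbidding $\bot$ makes $\mathbf{BMON}$ strictly smaller, which answers the question in [JS98]. We can also settle all inclusions between intersections.

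**Corollary 10** *Let $S$ be a nonempty set of reduced pairs with coordinatewise minimum $(a,b)$, and let $(c,d)$ be reduced. Then*

$$\bigcap_{p\in S}\mathbf{REV}(p)\subseteq\mathbf{REV}(c,d)$$

*holds just in case $a\le c$ and $b\le d$, with one exception: it fails if $(c,d)=(a,b)$ is even and does not belong to $S$.*

PROOF. The pair $(a,b)$ is reduced. The intersection lies between $\mathbf{REV}(a,b)$ and $\mathbf J=\mathbf{REV}(a,\infty)\cap\mathbf{REV}(\infty,b)$. So the inequalities are necessary by Corollary 6(a). If $(a,b)\in S$ or $(a,b)$ is not even, the intersection equals $\mathbf{REV}(a,b)$.

In the remaining case, Lemma 7 gives $\mathbf J\subseteq\mathbf{REV}(a+1,b)\cap\mathbf{REV}(a,b+1)$. Thus $\mathbf J\subseteq\mathbf{REV}(p)$ for every pair $p$ strictly above $(a,b)$, and the intersection equals $\mathbf J$. Finally, $\mathbf J\ne\mathbf{REV}(a,b)$ by Theorem 9. ∎

We now return to the argument in the introduction. Put

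$$a'=\min(a,b+1),\qquad b'=\min(b,a+1).$$

Removing the final block of equal letters from a nonconstant word removes exactly one change. Therefore:

$$\text{if all nonempty prefixes of a word are }(a,b)\text{-admissible, the word is }(a',b')\text{-admissible.} \tag{5}$$

The next proposition shows that Theorem 5, for $n\geq 3$, has no counterpart for class comprising learning of indexed families. In it, an output $i$ is read as the $i$-th member of a uniformly recursive family rather than as $W_i$.

**Proposition 11** *If $\mathcal L$ has an $(a,b)$-bounded witness with respect to some uniformly recursive family, then it has an $(a',b')$-bounded witness with respect to some such family.*

PROOF. Let $B_1,\dots,B_r$ be the conjectures of the given machine so far, with a new entry at each change of index. For each $x$ put $v_1=B_1(x)$. Put $v_{j+1}=B_{j+1}(x)$ if $v_1\cdots v_jB_{j+1}(x)$ is $(a,b)$-admissible, and $v_{j+1}=v_j$ otherwise. The new conjecture has bit $v_r$ at $x$. It is decidable uniformly in the list of indices, and we use that list as its index.

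Always $v_1\cdots v_j\preceq B_1(x)\cdots B_j(x)$. Hence every bit of the final, correct conjecture is accepted. Each $v_1\cdots v_j$ is $(a,b)$-admissible, so (5) applies. ∎

For $a=b$, the hypotheses of Lemma 8 hold for every oracle. The following collections extend a technique of Lange and Zeugmann [LZ93], also used in [JS98, Theorem 12].

Fix an alternating word $w=w_0\cdots w_n$. For a strictly increasing tuple $\gamma$ of at most $n$ numbers, let $L_\gamma$ consist of

- a tag for each nonempty prefix of $\gamma$, and
- each $z_{e,m}$ with $w_i=1$, where $i$ is the number of entries of $\gamma$ that are at most $m$.

**Lemma 12** *Let $A$ be an r.e. set of even numbers, and let $\mathcal L_{w,A}$ consist of all the languages $L_\gamma\cup A$.*

(a) $\mathcal L_{w,A}\in\mathbf{REV}(n,n)$.

(b) *Suppose that an $X$-machine $\mathbf M$ identifies $\mathcal L_{w,A}$. Then there are $\gamma=(\gamma_1,\dots,\gamma_n)$ and $\sigma$ from $L_\gamma\cup A$ such that, for all $z=z_{e,m}\notin A$ with $m\ge\gamma_n$, we have $w\preceq\mathrm{tr}_{\mathbf M}(\sigma,z)$ and $L_\gamma(z)=w_n$.*

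PROOF. For (a), conjecture $L_\gamma\cup A$ for the longest tuple $\gamma$ whose tag has appeared, initially the empty tuple. There are at most $n$ changes of conjecture.

For (b), write $L_i=L_{(\gamma_1,\dots,\gamma_i)}\cup A$. Choose $\sigma_0$ from $L_0$ with $\mathbf M[\sigma_0]=L_0$. Given $\sigma_i$, choose $\gamma_{i+1}$ above all earlier entries and above each $m$ such that some $z_{e,m}$ occurs in $\sigma_i$. Then $\sigma_i$ is from $L_{i+1}$, so it has an extension $\sigma_{i+1}$ from $L_{i+1}$ with $\mathbf M[\sigma_{i+1}]=L_{i+1}$. For $z$ as in the statement, $L_i(z)=w_i$ for all $i$. Take $\sigma=\sigma_n$. ∎

**Theorem 13** *For an oracle $X$, the following are equivalent.*

(a) $\emptyset''\le_T X$.

(b) *For all $a,b$, $\ \mathbf{REV}(a,\infty)\cap\mathbf{REV}(\infty,b)\subseteq\mathbf{REV}^X(a',b')$.*

(c) *For some finite $n\ge1$, $\ \mathbf{REV}(n,\infty)\cap\mathbf{REV}(\infty,n)\subseteq\mathbf{REV}^X(n,n)$.*

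PROOF. Assume (a), and let $\mathbf M_1,\mathbf M_2$ be the two witnesses for a collection on the left side of (b). On $\sigma$, the new machine adopts the grammar $\mathbf M_1(\sigma)$ if

- both machines output grammars and $\mathbf M_1[\sigma]=\mathbf M_2[\sigma]$, and
- for every $x$, its own trace so far, followed by $\mathbf M_1[\sigma](x)$, is $(a,b)$-admissible.

Otherwise it repeats its previous output, initially $\bot$. The test is $\Pi_2$ in finitely many grammars, so $X$ decides it.

Each trace of the new machine is $\preceq$ the corresponding traces of both $\mathbf M_1$ and $\mathbf M_2$. So the test is passed once both have converged to correct grammars. Hence the collection is identified, and (5) gives the bounds in (b).

Clearly (b) implies (c). Assume (c). Apply Lemma 12 with $A=\emptyset$ to the two alternating words of length $n+1$. This gives collections in $\mathbf{REV}(n,n)$ outside $\mathbf{REV}^X(n-1,\infty)$ and outside $\mathbf{REV}^X(\infty,n-1)$, respectively. Lemma 8(b) yields (a). ∎

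A weaker condition suffices, and is necessary, for transferring a bound from nonmembers to members.

**Theorem 14** *Let $b\ge1$ be finite. Then $\mathbf{REV}(\infty,b)\subseteq\mathbf{REV}^X(b+1,b)$ just in case $\emptyset''\le_T X\oplus K$.*

PROOF. Suppose $\emptyset''\le_T X\oplus K$, and let $\mathbf M$ witness $\mathcal L\in\mathbf{REV}(\infty,b)$. Put $\beta=\beta(b,0)$. On a text for $L\in\mathcal L$, let $B_1,B_2,\dots$ be the conjectures of $\mathbf M$, with a new entry at each change of grammar. Call $r$ *safe* if

$$\mathrm{ch}(\beta\,B_1(x)\cdots B_r(x))\le b\quad\text{for all }x\notin B_r.$$

The final $r$ is safe by Lemma 3(a). Safety is $\Pi_2$ in the grammars, so a fixed algorithm decides it with oracle $X\oplus K$.

The $X$-machine $\mathbf M'$ starts with $\emptyset$ if $\beta=0$ and with $N$ if $\beta=1$. On an input of length $s\geq1$, it runs the algorithm on the current $r$, if there is one, for $s$ steps with oracle $X\oplus K_s$. If the answer is "safe", let $D$ be the set of queries to $K_s$ that were answered negatively. If moreover $(r,D)$ is not the pair used at the last update, $\mathbf M'$ replaces its conjecture $C$ by

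$$\begin{cases}B_r,&\text{if }D\cap K=\emptyset;\\ B_r\cup C,&\text{otherwise.}\end{cases}$$

A grammar for this set can be found effectively. In all other cases $\mathbf M'$ keeps its grammar.

For large $s$, the run is the true computation on the final $r$. So there is a last update, and it yields $L$.

Any change at $x$ is to the value $B_r(x)$, so the trace of $\mathbf M'$ is $\preceq\beta B_1(x)\cdots B_r(x)$. A number is expelled only if $D\cap K=\emptyset$, in which case the run was correct and $r$ is safe. Hence each trace of $\mathbf M'$ ending in $0$ has at most $b$ changes. By (5), $\mathbf M'$ is $(b+1,b)$-bounded on $L$.

For the converse, take the alternating word $w=w_0\cdots w_b$ with $w_b=1$, and let $A=\{z_{e,m}\mid m<\mathrm{card}(W_e)\}$. Consider triples $t=(\gamma,e,l)$ with $\gamma$ of length $b$. Using new tags $p_t$ and $p'_t$, put

$$P_t=(L_\gamma\cup A\cup\{p_t\})-\{z_{e,m}\mid m\ge l\},\qquad Q_t=P_t\cup\{p'_t\}\cup\{2x\mid x\in N\}.$$

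Let $\mathcal L$ consist of the members of $\mathcal L_{w,A}$, all $Q_t$, and those $P_t$ with $e\in\mathrm{INF}$.

Extend the machine of Lemma 12(a) so that it conjectures $Q_t$ if $p'_t$ has appeared, and otherwise $P_t$ if $p_t$ has appeared. It identifies $\mathcal L$, and we check that it is $(\infty,b)$-bounded. This is known for targets in $\mathcal L_{w,A}$. For a target $Q_t$, all conjectures are subsets of the target. For a target $P_t\in\mathcal L$ we have $Z_e\subseteq A$, so the members of $Z_e$ are revised at most once. The passage to $P_t$ affects no other nonmember of $P_t$, so each of those is revised at most $b$ times.

Suppose that $\mathbf M$ witnesses $\mathcal L\in\mathbf{REV}^X(b+1,b)$. Fix $\gamma$ and $\sigma$ as in Lemma 12(b). Fix $l\ge\gamma_b$ above every $m$ such that some $z_{e,m}$ occurs in $\sigma$. We claim that for each $e$, with $t=(\gamma,e,l)$,

$$e\in\mathrm{INF}\iff(\exists\tau\supseteq\sigma\text{ from }P_t)\big[\mathbf M[\tau]\cap\{z_{e,m}\mid m\ge l\}=\emptyset\big].$$

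If $e\in\mathrm{INF}$, such a $\tau$ exists because $\sigma$ is from $P_t$ and $\mathbf M$ identifies $P_t$. Suppose that $W_e$ is finite and such a $\tau$ exists. Take $z=z_{e,m}$ with $m\ge\max(l,\mathrm{card}(W_e))$. Then $\tau$ is from $Q_t\in\mathcal L$, and $w01\preceq\mathrm{tr}_{\mathbf M}(\tau,z)\,Q_t(z)$. This gives at least $b+2$ changes on a member of $Q_t$, a contradiction.

The right side of the claim is r.e. in $X\oplus K$. By (1), $\emptyset''\le_T X\oplus K$. ∎

*Remark:* We have not determined exactly which oracles satisfy the opposite transfer $\mathbf{REV}(a,\infty)\subseteq\mathbf{REV}^X(a,a+1)$ for finite $a\ge1$. By Theorem 13, $\emptyset''$ suffices, and by Theorem 5 no recursive oracle does.

## 5 Acknowledgements

The questions studied here were suggested by Section 3.3 and Theorem 11 of Jain and Sharma's paper. The chains of inputs in Theorem 5 and Lemma 12 are in the tradition of Blum and Blum's locking sequence argument [BB75]. Enlarging a conjecture once its justification is refuted, as in Theorem 14, is a form of the standard device called poisoning (see, for example, [Moh22]). The condition $\emptyset''\le_T X\oplus K$ is familiar from Jockusch's work on listing the recursive functions [Joc72].
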